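# Free-Lunch Learning Without Isotropic Inputs: Sharp Bounds on the Probability of Recovery

Claude

*Autonomous unpublished manuscript*

**Practicing part of a forgotten set of associations can bring back the part that was not practiced. Stone and Jupp (2007) proved that this effect, *free-lunch learning* (FLL), fails with probability $O(1/n)$ in a linear network with $n$ weights, when both parts have size proportional to $n$ and the inputs are rotationally invariant with bounded relative fourth moment. We remove the invariance assumption and find the true rates. (1) For arbitrary input distributions with a fourth moment, we give matching upper and lower bounds on the worst-case probability of failure. These yield a necessary and sufficient condition for FLL, and show that the rate $1/n$ survives if the share of input power in every direction is bounded by a constant below one third. (2) For subgaussian inputs with any covariance, failure is exponentially unlikely, and our exponent has the optimal order. (3) For isotropic gaussian inputs, we give the probability exactly.**

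## 1 Introduction

Recovery of unrehearsed associations has been observed in network models (Hinton & Plaut, 1987) and in people (Stone, Hunkin, & Hornby, 2001). The analysis closest to ours is that of Stone and Jupp (2007). In their model, a network with $n$ weights stores two sets $A_1$ and $A_2$, containing $n_1$ and $n_2$ associations. The weights drift at random, and $A_2$ is then relearned. FLL is the event that the resulting reduction $\delta$ in the error on $A_1$ is positive. Their main result (their theorem 3) uses Chebyshev's inequality to bound $\Pr(\delta\le0)$ by an explicit quantity of order

$$\frac{(1+\gamma)\,n}{n_1n_2},\qquad \gamma=\frac{\operatorname{var}(\|x\|^2)}{(\mathrm E\|x\|^2)^2},\tag{1.1}$$

where $x$ is an input vector.

That theorem requires the inputs to be isotropic, that is, rotationally invariant in distribution. It therefore excludes inputs that are correlated, sparse, binary, or nonnegative. We show that FLL does not depend on this symmetry, and we determine what is lost without it. We also sharpen bound 1.1 in the isotropic case.

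**1.1 The Geometry of Correlated Inputs.** Relearning removes the component $a$ of the drift that lies in the span of the relearned inputs, and it leaves the orthogonal component $b$. If $\Sigma=\mathrm E[xx^T]$, then the mean improvement on an association in $A_1$ is

$$a^T\Sigma a+2a^T\Sigma b .$$

For isotropic inputs, the second term vanishes. In general, it can be negative and can outweigh the first.

Two effects work against this. Directions that carry much input power tend to lie near the span of the relearned inputs, which makes $\Sigma b$ small. In addition, as long as much power remains outside the span, each relearned input tends to capture some of it, which makes $a^T\Sigma a$ large. Our proofs quantify both effects.

## 2 Methods

We follow the protocol of Stone and Jupp (2007), with $n_1,n_2\ge1$ and $n_1+n_2\le n$. The inputs of $A_1$ and $A_2$ form the rows of matrices $X_1$ and $X_2$. They are drawn independently from a distribution $\mu$ on $\mathbb R^n$ with $0<\mathrm E\|x\|^2<\infty$. The mean of $\mu$ need not be zero, and $\Sigma$ may be singular.

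The network starts at a weight vector $w_0$ that has zero error on both sets. If $\mu$ has a density, such a vector exists almost surely, whatever the desired outputs. Forgetting adds a vector $v$ that is isotropic, nonzero, and independent of the inputs. Relearning by the delta rule projects $w_0+v$ orthogonally onto the set of solutions of $A_2$.

Let $P$ be the orthogonal projector onto the span of the inputs of $A_2$, and put $Q=I-P$, $a=Pv$, and $b=Qv$. The final weight vector is $w_0+b$, so the squared error on $A_1$ falls by

$$\delta=\|X_1v\|^2-\|X_1Qv\|^2=\sum_{i=1}^{n_1}(x_i\cdot a)\,\bigl(x_i\cdot(a+2b)\bigr).\tag{2.1}$$

For $\kappa\ge1$ and $0<\beta\le1$, let $\mathcal M(\kappa,\beta)$ be the class of distributions with

$$\mathrm E\|x\|^4\le\kappa\,(\mathrm E\|x\|^2)^2,\qquad \|\Sigma\|\le\beta\operatorname{tr}\Sigma .\tag{2.2}$$

The first condition says that $1+\gamma\le\kappa$. The second limits the share of input power in any one direction, and it is no restriction when $\beta=1$. We put

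$$m=\min(n_1,n_2),\qquad d=\lceil1/\beta\rceil .$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c$ and $C$ may change from line to line. They depend only on $\beta$ in theorems 1 and 2, and only on $K$ in theorem 3a. Elsewhere they are absolute.

## 3 Results

We state four theorems here and prove them in the appendixes. The first two form our main result. Define

$$\Psi(t)=\Bigl(\frac{\kappa}{m}\Bigr)^{d/4}+\frac{\kappa^3n^2}{n_1n_2^2}+\exp\Bigl(-\frac{t\,n_2}{\kappa\,n^{2/3}}\Bigr).\tag{3.1}$$

**Theorem 1.** *Every input distribution in $\mathcal M(\kappa,\beta)$ satisfies*

$$\Pr(\delta>0)\ge1-C\,\Psi(c).$$

**Theorem 2.** *If $\kappa\ge2$ and $n\ge10d$, then some input distribution in $\mathcal M(\kappa,\beta)$ satisfies*

$$\Pr(\delta<0)\ge c\min\{1,\Psi(C)\}.$$

*If $n_2\le n/2$, this distribution can be chosen to have a density.*

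Thus the worst-case probability of failure is determined up to constant factors and the constant in the exponential. Since $\kappa/m\le\kappa^3n^2/(mn_2^2)$, the two theorems give a threshold.

**Corollary.** *Fix $\beta$, and let $n_1$, $n_2$, and $\kappa\ge2$ depend on $n$. Then $\Pr(\delta>0)\to1$ uniformly over $\mathcal M(\kappa,\beta)$ as $n\to\infty$ if and only if*

$$\frac{m\,n_2^2}{\kappa^3n^2}\to\infty .$$

For $n_1=n_2$ and bounded $\kappa$, the condition is $n_2/n^{2/3}\to\infty$. In the *proportional regime*, where $n_1/n$ and $n_2/n$ are bounded away from zero, it is $\kappa=o(n^{1/3})$. For fixed $\kappa\ge2$ in that regime, the rates are as follows.

| Bound on the share of power in one direction | Order of the worst-case failure probability |
|---|---|
| $\beta=1$ (no restriction) | $n^{-1/4}$ |
| $1/2\le\beta<1$ | $n^{-1/2}$ |
| $1/3\le\beta<1/2$ | $n^{-3/4}$ |
| $\beta<1/3$ | $n^{-1}$ |

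For the rate $1/n$, isotropy can therefore be replaced by the condition $\beta<1/3$, and the constant $1/3$ is best possible.

Light tails give much faster convergence. Call $\mu$ *$K$-subgaussian* if $\mathrm E\exp((u\cdot x)^2/K^2)\le2$ whenever $u^T\Sigma u\le1$. One absolute $K$ covers gaussian distributions with any mean and covariance, and all linear images of vectors of independent random signs.

**Theorem 3.** *(a) Every $K$-subgaussian input distribution, whatever its matrix $\Sigma$, satisfies*

$$\Pr(\delta>0)\ge1-C\exp(-c\,mn_2/n).$$

*(b) If $n_2\le n/2$, then some nondegenerate gaussian input distribution satisfies $\Pr(\delta<0)\ge c\exp(-C\,mn_2/n)$.*

In the proportional regime, the failure probability is thus $O(e^{-cn})$, however ill-conditioned the inputs are.

Finally, we return to isotropic inputs. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *(a) If $\mu$ is isotropic and has no atom at zero, then*

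$$\Pr(\delta\le0)\le C\exp\Bigl(-\frac{c\,n_1n_2}{n}\Bigr)+\frac{C\gamma n}{n_1n_2}.$$

*(b) If $\mu$ is isotropic gaussian, then*

$$\Pr(\delta\le0)=\Pr(\delta<0)=\mathrm E\,\Phi\Bigl(-\tfrac12\sqrt{U_1U_2/U_3}\Bigr),\tag{3.2}$$

*where $U_1,U_2,U_3$ are independent chi-squared variables with $n_1$, $n_2$, and $n-n_2$ degrees of freedom. If $n_i/n\to\alpha_i>0$ for $i=1,2$, then $-n^{-1}\log\Pr(\delta\le0)$ converges to*

$$\min_{0<s<1}\frac12\Bigl[\alpha_1\log\frac{4-3s}{4-4s}+\alpha_2\log\frac{\alpha_2}{s}+(1-\alpha_2)\log\frac{1-\alpha_2}{1-s}\Bigr].\tag{3.3}$$

Part a replaces the term $n/(n_1n_2)$ in bound 1.1 by an exponentially small one. For $n_1=n_2=n/2$, the case simulated by Stone and Jupp, the minimum in equation 3.3 occurs at $s=1-1/\sqrt3$. It equals $\frac14\log\frac{9+6\sqrt3}{16}\approx0.048$.

## 4 Discussion

Stone and Jupp (2007) argued that FLL is generic in distributed representations. Theorem 1 supports this view without any symmetry of the inputs. It also covers a network with fixed nonlinear hidden layers and plastic output weights, by taking $x$ to be the activity of the last hidden layer. The proof of theorem 2 identifies the obstacle to recovery: rare, strong inputs that overlap the relearned inputs only in part.

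Some assumptions must remain. If the inputs of $A_1$ and $A_2$ came from orthogonal subspaces, then $\delta$ would be zero. The form of forgetting also matters, since weight decay can reverse the effect (Stone & Jupp, 2008). We have not optimized constants, so for small networks the explicit bound of Stone and Jupp may be numerically better than our inequalities. We do not claim that theorem 1 is sharp for $\kappa<2$.

*Relation to Other Work.* In continual linear regression, Evron et al. (2022) bound worst-case forgetting. Lin et al. (2023) compute expected forgetting for isotropic gaussian inputs and give conditions under which it is negative. Goldfarb and Hand (2025) give high-probability bounds for tasks related by a random rotation.

The error that remains after projection has been studied for general covariances in minimum-norm interpolation (Bartlett et al., 2020; Hastie et al., 2022), in random sections of ellipsoids (Hinrichs et al., 2021), and in Kaczmarz methods (Dereziński & Dong, 2026). Those results concern the size of that error. FLL concerns the sign of a difference between two dependent errors, which may be almost equal. We know of no earlier sharp bounds for the probability of this event.

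Several of our tools are borrowed. Lemma 2 combines an identity used by Bartlett et al. (2020) with the blocking device familiar from median-of-means estimation. Lemma 3 tracks captured variance one input at a time, as in adaptive sampling (Deshpande & Vempala, 2006). Section C.2 is a subgaussian form of a bound of Hinrichs et al. (2021), obtained from an inequality of Liaw et al. (2017).

## Appendix A: Analysis for Arbitrary Inputs

The sign of $\delta$ depends on $v$ only through its direction, so in all the appendixes we take $v\sim N(0,I)$. Given the inputs, $a$ and $b$ are then independent gaussian vectors.

We write $\delta$ as a positive quadratic form plus a perturbation, bound the perturbation from above, and bound the positive form from below.

**A.1 Decomposition of the Change in Error.** Rescale the inputs so that $\operatorname{tr}\Sigma=1$, and put

$$\theta=\sqrt{\kappa/n_2},\qquad\tau=\frac{n_2}{\kappa n},\qquad z=\frac{n_2}{\kappa n^{2/3}}.\tag{A.1}$$

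Then $\tau\le1$, $\tau/\theta=z^{3/2}$, and the middle term of $\Psi$ is $\kappa/(n_1\tau^2)$.

If $\hat\Sigma$ is the average of $xx^T$ over $k$ independent inputs and $\Pi$ is a fixed orthogonal projector, then

$$\mathrm E\|\hat\Sigma-\Sigma\|_F^2\le\kappa/k,\qquad\mathrm E\bigl[\operatorname{tr}(\Pi(\hat\Sigma-\Sigma))^2\bigr]\le\kappa/k.\tag{A.2}$$

Put $\Delta=X_1^TX_1/n_1-\Sigma$. Equation 2.1 becomes $\delta/n_1=v^T(B+H)v$, where

$$B=P\Sigma P,\qquad H=(P\Sigma Q+Q\Sigma P)+(\Delta-Q\Delta Q).$$

Define

$$R=\|\Sigma Q\|_F,\qquad s_1=\|\Delta\|_F+|\operatorname{tr}(P\Delta)|,\qquad s=s_1+2R+\theta .$$

The first bracket in $H$ has trace zero and Frobenius norm at most $2R$. The second has trace $\operatorname{tr}(P\Delta)$ and Frobenius norm at most $\|\Delta\|_F$. Since $P$ is independent of $\Delta$, we obtain

$$\|H\|_F\le s,\qquad|\operatorname{tr}H|\le s,\qquad\mathrm E s_1^2\le4\kappa/n_1.\tag{A.3}$$

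**A.2 Perturbation of a Positive Quadratic Form.**

**Lemma 1.** *Let $B\succeq0$ and $H$ be fixed symmetric matrices, and let $s>0$ satisfy $\|H\|_F\le s$ and $|\operatorname{tr}H|\le s$. Then*

$$\Pr\bigl(v^T(B+H)v\le0\bigr)\le2\det\bigl(I+B/(4s)\bigr)^{-1/2}.$$

*Proof.* Put $S=(I+B/(2s))^{-1}$ and $Z=S^{1/2}HS^{1/2}/(2s)$, so that $\|Z\|_F\le1/2$. The probability is at most

$$\mathrm E\exp\Bigl(-\frac{v^T(B+H)v}{4s}\Bigr)=\bigl[\det(S^{-1})\det(I+Z)\bigr]^{-1/2}.$$

Since $0\preceq I-S\preceq I$,

$$\operatorname{tr}Z=\frac{\operatorname{tr}H-\operatorname{tr}(H(I-S))}{2s}\ge-\frac12-\frac12\|I-S\|_F\ge-\frac58-\frac12\operatorname{tr}(I-S),$$

where the last step uses $y\le\frac14+y^2$. The inequality $\log(1+t)\ge t-t^2$, valid for $|t|\le1/2$, now gives

$$\log\det(I+Z)\ge-\tfrac78-\tfrac12\operatorname{tr}(I-S).$$

Each eigenvalue $t$ of $B/(2s)$ satisfies

$$\log(1+t)-\frac{t}{2(1+t)}\ge\log(1+t)+\log\Bigl(1-\frac{t}{2(1+t)}\Bigr)=\log\Bigl(1+\frac t2\Bigr).$$

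Sum over the eigenvalues, and note that $e^{7/16}<2$. ∎

**A.3 The Power Missed by Relearning.**

**Lemma 2.** *For all $t\ge0$, $\Pr(R>t\theta)\le\exp(1-t^2/6)$.*

*Proof.* For an integer $1\le k\le n_2$, choose $k$ disjoint blocks of inputs of $A_2$, each of size $\lfloor n_2/k\rfloor\ge n_2/(2k)$. The matrix $\hat\Sigma$ of each block satisfies $\hat\Sigma Q=0$, so

$$R=\|(\Sigma-\hat\Sigma)Q\|_F\le\|\Sigma-\hat\Sigma\|_F .$$

By equation A.2 and Markov's inequality, the square of the right side exceeds $6k\theta^2$ with probability at most $1/3$. The blocks are independent, so $\Pr(R^2>6k\theta^2)\le e^{-k}$. This also holds for $k=0$, and it holds for $k>n_2$ because $R\le1$. Take $k=\lfloor t^2/6\rfloor$. ∎

**A.4 The Power Captured by Relearning.** The next lemma does not use the normalization of $\Sigma$.

**Lemma 3.** *Let $0\preceq\Gamma\preceq\Sigma$, with $g=\operatorname{tr}\Gamma>0$. Let $P_0$ be a fixed orthogonal projector such that $\mathrm E\|(I-P_0)x\|^4\le\omega g^2$, where $\omega\ge1$. Let $P_k$ project onto the span of the range of $P_0$ and $k\le n$ independent inputs. Then*

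$$\Pr\Bigl(\operatorname{tr}(P_k\Gamma)<\frac{gk}{128\,\omega n}\Bigr)\le\exp\Bigl(-\frac{k}{128\,\omega}\Bigr).$$

*Proof.* Condition on the first $j$ inputs, put $Q_j=I-P_j$, and let $x$ be the next input. We define a variable $Y_{j+1}\in[0,1]$ with conditional mean at least $\nu=1/(16\omega)$. If $\operatorname{tr}(P_j\Gamma)\ge g/2$, put $Y_{j+1}=1$.

Otherwise $A=Q_j\Gamma Q_j$ has trace greater than $g/2$. Let $\Pi$ project onto its eigenspaces with eigenvalue at least $g/(4n)$. The other eigenvalues sum to at most $g/4$, and the range of $\Pi$ lies in that of $Q_j$. Hence

$$\mathrm E\|\Pi x\|^2=\operatorname{tr}(\Pi\Sigma)\ge\operatorname{tr}(\Pi\Gamma)=\operatorname{tr}(\Pi A)\ge g/4 .$$

Put $Y_{j+1}=\|\Pi x\|^2/\|Q_jx\|^2$, reading $0/0$ as $0$. By the Cauchy–Schwarz inequality,

$$(g/4)^2\le\mathrm E[Y_{j+1}^2]\;\mathrm E\|Q_jx\|^4\le\omega g^2\,\mathrm E[Y_{j+1}],$$

so the conditional mean is at least $\nu$. In this case we also have

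$$\operatorname{tr}(P_{j+1}\Gamma)-\operatorname{tr}(P_j\Gamma)=\frac{x^TAx}{\|Q_jx\|^2}\ge\frac{g}{4n}Y_{j+1}.\tag{A.4}$$

Since $e^{-y}\le1-5y/8$ on $[0,1]$, successive conditioning gives $\mathrm E\exp(-\sum_{j\le k}Y_j)\le e^{-5k\nu/8}$. Therefore $\sum_{j\le k}Y_j>k\nu/2$ with probability at least $1-e^{-k\nu/8}$.

On this event, either $\operatorname{tr}(P_k\Gamma)\ge g/2$, or equation A.4 applies at every step and gives $\operatorname{tr}(P_k\Gamma)\ge gk\nu/(8n)$. In both cases $\operatorname{tr}(P_k\Gamma)\ge gk/(128\omega n)$. ∎

**A.5 A Lower Bound for the Probability of FLL.** We may assume that $z\ge1$, since otherwise theorem 1 holds for large $C$. Then $\theta^{-2}\ge\theta^{-1}\ge z$.

Put $\eta=1-(d-1)\beta>0$. Split the spectral decomposition of $\Sigma$ as $\Sigma_>+\Sigma_\le$, according to whether the eigenvalue exceeds $\theta$. Let $\pi$ be the conditional probability that $\delta\le0$ given all the inputs. By equation A.3 and lemma 1,

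$$\pi\le2\det\bigl(I+B/(4s)\bigr)^{-1/2}.\tag{A.5}$$

*A.5.1 The Case $\operatorname{tr}\Sigma_\le\le\eta/2$.* By lemma 2, $R^2\le\eta\theta/4$ outside an event of probability at most $Ce^{-cz}$. Since $\Sigma_>\preceq\Sigma^2/\theta$, we then have

$$\operatorname{tr}B=1-\operatorname{tr}(Q\Sigma)\ge1-\eta/2-R^2/\theta\ge1-3\eta/4 .$$

The eigenvalues of $B$ are at most $\beta$. After any $d-1$ or fewer are deleted, the rest therefore sum to at least $\eta/4$. Summing over ordered $d$-tuples of distinct indices shows that their $d$th elementary symmetric function is at least $(\eta/4)^d/d!$. Hence $\det(I+B/(4s))\ge cs^{-d}$, and

$$\pi\le C\bigl(\min\{1,s_1^{d/2}\}+R^{d/2}+\theta^{d/2}\bigr).$$

Lemma 2 gives $\mathrm ER^{d/2}\le C\theta^{d/2}=C(\kappa/n_2)^{d/4}$. By equation A.3, the mean of $\min\{1,s_1^{d/2}\}$ is at most $C(\kappa/n_1)^{d/4}$ if $d\le4$, and at most $4\kappa/n_1\le4\kappa/(n_1\tau^2)$ if $d>4$. Thus $\mathrm E\pi\le C\Psi(c)$.

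*A.5.2 The Case $\operatorname{tr}\Sigma_\le>\eta/2$.* Apply lemma 3 with $\Gamma=\Sigma_\le$, $P_0=0$, $k=n_2$, and $\omega=4\kappa/\eta^2$. It gives $\operatorname{tr}(P\Gamma)\ge c\tau$ outside an event of probability at most $e^{-cn_2/\kappa}\le e^{-cz}$.

Now $B\succeq P\Gamma P$ and $\|P\Gamma P\|\le\theta\le s$, so

$$\log\det\bigl(I+B/(4s)\bigr)\ge\operatorname{tr}(P\Gamma)/(8s)\ge c\tau/s .$$

By lemma 2, $R\le\theta\sqrt z$ outside a further event of probability at most $Ce^{-cz}$. Then $2R+\theta\le3\theta\sqrt z=3\tau/z$, and so $s\le2\max\{s_1,3\tau/z\}$. Equation A.5 and the inequality $e^{-y}\le y^{-2}$ give

$$\pi\le2e^{-c\tau/s}\le Cs_1^2/\tau^2+2e^{-cz}.$$

By equation A.3, $\mathrm E\pi\le C\kappa/(n_1\tau^2)+Ce^{-cz}$. This completes the proof of theorem 1. ∎

## Appendix B: Input Distributions That Resist Recovery

We construct one family of distributions and tune it to each term of $\Psi$. The symbols $\tau$ and $z$ are as in equation A.1.

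**B.1 Construction.** Put $N=\lfloor n/5\rfloor$, so that $N\ge n/10\ge d$. Choose $J\in\{1,N\}$, $D\in\{d,N\}$, and orthonormal vectors $e,f_1,\dots,f_J,u_1,\dots,u_D$. Their span $\mathcal U$ has dimension at most $n/2$.

Let $p$ and $L$ be positive numbers such that

$$p\le1/8,\qquad pL\le\beta/2,\qquad pL^2\le\kappa/4 .\tag{B.1}$$

Put $q=3/(2\kappa)\le3/4$ and $\epsilon^2=\min\{\beta,L/(8n_1)\}$. An input is of one of four types, with the index $j$ chosen uniformly:

- a *rare* input $\sqrt{L/2}\,(e+f_j)$, with probability $p$;
- an *anchor* $\epsilon e$, with probability $1/8$;
- a *bulk* input $u_j/\sqrt q$, with probability $q$;
- zero, with the remaining probability.

The matrix $\Sigma$ is block diagonal. Its bulk block is $I_D/D$, and its other nonzero block has trace $pL+\epsilon^2/8<\beta$. Thus $\|\Sigma\|\le\beta$ and $\operatorname{tr}\Sigma>1$. Also $\mathrm E\|x\|^4\le2\kappa/3+\kappa/4+1/8<\kappa$. Both conditions 2.2 therefore hold strictly.

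Write $\delta=\delta_r+\delta_b$, where $\delta_b$ collects the terms of equation 2.1 that come from bulk inputs.

**B.2 The Loss on Rare Inputs.** Let $\mathcal E$ be the event that the following all hold: the first input of $A_2$ is an anchor; $A_1$ contains $k\ge n_1p/2$ rare inputs, all with the same index $j$; and no rare input of $A_2$ has that index. On $\mathcal E$ we have $k\ge1$. We use two estimates.

(i) If $J=N$ and $p\le1/(8n_1)$, then considering $k=1$ gives

$$\Pr(\mathcal E)\ge\tfrac18\,n_1p\,(1-p)^{n_1}(1-p/N)^{n_2}\ge cn_1p .$$

(ii) If $J=1$ and $p\ge1/(8n_1)$, then the Paley–Zygmund inequality gives $\Pr(k\ge n_1p/2)\ge1/36$. Hence $\Pr(\mathcal E)\ge c\exp(-2pn_2)$.

Condition on the positions and values of all rare inputs and anchors, and suppose that $\mathcal E$ holds. Then $Qe=0$ and $Qf_j=f_j$. With $v_e=v\cdot e$ and $v_f=v\cdot f_j$,

$$\delta_r\le\tfrac12kL\,v_e(v_e+2v_f)+n_1\epsilon^2v_e^2 .$$

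For $y\ge1$, the event $\{-2y\le v_e\le-y,\ v_f\ge2y\}$ has probability at least $c\exp(-Cy^2)$. On it,

$$\delta_r\le-\tfrac12kLy^2\le-\max\bigl\{\tfrac12L,\ \tfrac14n_1pL\bigr\}\,y^2.\tag{B.2}$$

**B.3 The Gain on Bulk Inputs.** Under the same conditioning, the remaining inputs are independent, and each is a bulk input with probability at most $2q$. A bulk input of $A_1$ along $u_j$ contributes $(v\cdot u_j)^2/q$ if it also occurs in $A_2$, and zero otherwise. In particular, $\delta_b$ is conditionally independent of $(v_e,v_f)$.

If $D=N$, the conditional mean of $\delta_b$ is at most $4qn_1n_2/N\le60n_1\tau$. By Markov's inequality, conditionally,

$$\Pr(\delta_b\le120\,n_1\tau)\ge1/2.\tag{B.3}$$

If $D=d$ and $0<t\le1$, then $\max_j(v\cdot u_j)^2\le t$ with probability at least $ct^{d/2}$. Given this event, $\delta_b$ has mean at most $2n_1t$. Hence, conditionally,

$$\Pr(\delta_b\le4n_1t)\ge ct^{d/2}.\tag{B.4}$$

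**B.4 Choice of Parameters.** Each choice below satisfies conditions B.1.

*First term.* Take $D=d$, $p=1/(8m)$, and $pL=\frac12\min\{\beta,\sqrt{\kappa p}\}$. Use estimate (i) if $m=n_1$ and estimate (ii) otherwise, so that $\Pr(\mathcal E)\ge c$. Equations B.2 and B.4, with $y=1$ and $t=pL/20$, give

$$\Pr(\delta<0)\ge c(pL)^{d/2}\ge c\min\{1,(\kappa/m)^{d/4}\}.$$

*Second term.* Take $J=D=N$, $L=\beta n_1\tau$, and

$$p=\frac1{8n_1}\min\Bigl\{1,\frac{\kappa}{n_1\tau^2}\Bigr\}.$$

With $y^2=250/\beta$, equation B.2 gives $\delta_r\le-125n_1\tau$. Estimate (i) and equation B.3 yield $\Pr(\delta<0)\ge c\min\{1,\kappa/(n_1\tau^2)\}$.

*Third term.* If $n_1\le n_2$, then $\kappa/(n_1\tau^2)\ge z^{-3}\ge\exp(-3z)$, and the previous choice suffices. Otherwise put $t=\max\{1,z\}\le n_2$, and take

$$J=1,\qquad D=N,\qquad p=\frac{t}{8n_2},\qquad pL=\frac{\beta\tau}{8t}.$$

Here $pL^2=\beta^2\kappa z^3/(8t^3)\le\kappa/8$. With $y^2=4000t/\beta$, equation B.2 again gives $\delta_r\le-125n_1\tau$. Estimate (ii) and equation B.3 yield $\Pr(\delta<0)\ge c\exp(-Cz)$.

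The best of the three choices gives the bound of theorem 2.

**B.5 Smoothing.** Suppose that $n_2\le n/2$. To each input add $t$ times an independent standard gaussian vector in $\mathcal U^\perp$. Since $\dim\mathcal U^\perp\ge n_2$, the vectors added to the inputs of $A_2$ are almost surely linearly independent, and so are the perturbed inputs.

As $t\to0$, the span of these inputs converges to the direct sum of the original span and a subspace of $\mathcal U^\perp$. To see this, split the space of coefficients into the kernel of $X_2^T$ and its orthogonal complement. The original inputs of $A_1$ lie in $\mathcal U$, so $\delta$ converges almost surely to its original value.

By Fatou's lemma, a small $t>0$ preserves at least half of $\Pr(\delta<0)$. It also preserves the strict inequalities 2.2. Now add a still smaller gaussian perturbation in all of $\mathbb R^n$. The same reasoning applies, because $\delta$ is continuous wherever $X_2$ has rank $n_2$. The resulting distribution has a density, which completes the proof of theorem 2. ∎

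## Appendix C: Subgaussian and Isotropic Inputs

**C.1 Standard Inequalities.** For $j=1,2$, let $\|Y\|_{\psi_j}=\inf\{t>0:\mathrm E\exp(|Y/t|^j)\le2\}$. Then $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$. We use two results stated in Liaw et al. (2017, theorems 1.4 and 4.2 of the arXiv version).

*Matrix deviation.* Let $\Xi$ have $N$ independent $K$-subgaussian rows, each with second moment matrix $I$. Let $T$ lie in the ball of radius $r$ about zero, and put $w(T)=\mathrm E\sup_{y\in T}\xi\cdot y$ with $\xi\sim N(0,I)$. There is an absolute $C_0$ such that, for $t\ge0$, with probability at least $1-e^{-t^2}$,

$$\sup_{y\in T}\bigl|\|\Xi y\|-\sqrt N\|y\|\bigr|\le C_0K^2\,(w(T)+tr).\tag{C.1}$$

*Bernstein's inequality.* The average of $N$ independent variables with $\psi_1$-norm at most $L$ differs from its mean by more than $t$ with probability at most

$$2\exp\bigl(-cN\min\{t^2/L^2,\ t/L\}\bigr).\tag{C.2}$$

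Finally, let $0\preceq A\preceq\sigma I$ with $\sigma>0$. Markov's inequality applied to $\exp(\mp v^TAv/(4\sigma))$ gives

$$\Pr\bigl(v^TAv\le\tfrac12\operatorname{tr}A\bigr)\le e^{-\operatorname{tr}A/(16\sigma)},\qquad\Pr\bigl(v^TAv\ge2\operatorname{tr}A+t\bigr)\le e^{-t/(4\sigma)}.\tag{C.3}$$

**C.2 The First Half of $A_2$ Removes the Strong Directions.** Let $\mu$ be $K$-subgaussian. We may assume that $n_2\ge2$, since otherwise theorem 3a is trivial. Fix $\epsilon>0$ with $3C_0K^2\sqrt\epsilon<1/\sqrt2$.

Let $\lambda_j$ be the eigenvalues of $\Sigma$. If $\operatorname{rank}\Sigma>\epsilon n_2$, then by continuity there is a $\sigma>0$ with

$$\sum_j\min\{\lambda_j,\sigma\}=\epsilon n_2\sigma .$$

Otherwise put $\sigma=0$. In both cases, at most $\epsilon n_2$ eigenvalues exceed $\sigma$, and the rest sum to at most $g=\epsilon n_2\sigma$.

Let $Q_0$ project onto the orthogonal complement of the first $N=\lceil n_2/2\rceil$ inputs of $A_2$. Work in the range of $\Sigma$, and let $\Xi$ have the corresponding rows $\Sigma^{-1/2}x$. For $r>\sqrt\sigma$, put

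$$T=\{\Sigma^{1/2}u:\ \|u\|\le1,\ \|\Sigma^{1/2}u\|\le r\}.$$

Treating the large and small eigenvalues separately gives $w(T)\le r\sqrt{\epsilon n_2}+\sqrt g\le2r\sqrt{\epsilon n_2}$.

With $t=\sqrt{\epsilon n_2}$, the right side of equation C.1 is less than $r\sqrt N$. So with probability at least $1-e^{-\epsilon n_2}$, no $y\in T$ of length $r$ has $\Xi y=0$. But $\Xi\Sigma^{1/2}u=0$ for every $u$ in the range of $Q_0$, so this forces $\|\Sigma^{1/2}Q_0\|<r$. Letting $r$ decrease to $\sqrt\sigma$, we obtain

$$\|Q_0\Sigma Q_0\|\le\sigma,\qquad\operatorname{tr}(Q_0\Sigma)\le2g\tag{C.4}$$

with probability at least $1-e^{-\epsilon n_2}$. The second inequality follows from the first, because the large eigenvalues contribute to $Q_0\Sigma Q_0$ a matrix of rank at most $\epsilon n_2$ and norm at most $\sigma$. Both inequalities remain true with $Q$ in place of $Q_0$.

**C.3 The Second Half of $A_2$ Supplies the Gain.** Put

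$$G=a^T\Sigma a,\qquad V=b^T\Sigma b,\qquad W=a^T\Sigma b .$$

We claim that, outside an event of probability at most $C\exp(-cn_2^2/n)$,

$$G>0,\qquad V\le CGn/n_2,\qquad W\ge-G/4.\tag{C.5}$$

Condition on the first $N$ inputs of $A_2$, and assume equation C.4. If $\sigma=0$, then $V=W=0$ and $G=v^T\Sigma v>0$ almost surely, so the claim holds.

If $\sigma>0$, form $\Gamma$ from $\Sigma$ by replacing each $\lambda_j$ with $\min\{\lambda_j,\sigma\}$, so that $\operatorname{tr}\Gamma=g$. Expand $\|Q_0x\|^2$ in an orthonormal basis of the range of $Q_0$. Minkowski's inequality then gives

$$\mathrm E\|Q_0x\|^4\le C\operatorname{tr}(Q_0\Sigma)^2\le Cg^2 .$$

Lemma 3, applied to the remaining $\lfloor n_2/2\rfloor$ inputs, shows that $\operatorname{tr}(P\Gamma)\ge cgn_2/n$ with probability at least $1-e^{-cn_2}$. Condition on inputs of $A_2$ for which this holds. We then have three estimates.

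1. Since $G\ge v^TP\Gamma Pv$, equation C.3 gives $G\ge cgn_2/n$, except with probability at most $\exp(-cn_2^2/n)$.
2. Equations C.3 and C.4 give $V\le8g$, except with probability at most $e^{-\epsilon n_2}$.
3. Given $a$, the variable $W$ is centered gaussian with variance $\|Q\Sigma a\|^2\le\sigma G$. Thus $\Pr(W<-G/4\mid a)\le e^{-G/(32\sigma)}$, which is at most $\exp(-cn_2^2/n)$ when estimate 1 holds.

This proves the claim.

Now condition on $X_2$ and $v$ satisfying equation C.5. The $n_1$ terms in equation 2.1 are independent. Each has mean $G+2W\ge G/2$, and its $\psi_1$-norm is at most

$$K^2\sqrt G\,(\sqrt G+2\sqrt V)\le CG\sqrt{n/n_2}.\tag{C.6}$$

By equation C.2, conditionally,

$$\Pr(\delta<n_1G/4)\le2\exp(-cn_1n_2/n).\tag{C.7}$$

Adding the probability that equation C.5 fails proves theorem 3a. ∎

**C.4 Isotropic Inputs.** After rescaling, write $x_i=\sqrt{\ell_i}\,x_i'$. Here $x_i'$ is uniform on the sphere of radius $\sqrt n$, and $\ell_i$ is independent of $x_i'$, with mean 1 and variance $\gamma$. The vector $x_i'$ has second moment matrix $I$ and is subgaussian with an absolute constant. Let $D_i$ be the $i$th term of equation 2.1 with $x_i'$ in place of $x_i$, so that

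$$\delta=\sum_iD_i+\sum_i(\ell_i-1)D_i .$$

Almost surely $P$ has rank $n_2$. We have $G=\|a\|^2$, $V=\|b\|^2$, and $W=0$. By equation C.3, $G\ge n_2/2$ and $V\le4n$, except with probability at most $2e^{-cn_2}\le2e^{-cn_1n_2/n}$.

Condition on such $a$ and $b$. Then equation C.5 holds, so equation C.7 applies to the first sum. By equation C.6, the second sum has mean zero and variance at most $C\gamma n_1G^2n/n_2$. Its absolute value therefore reaches $n_1G/4$ with probability at most $C\gamma n/(n_1n_2)$. This proves theorem 4a.

For standard gaussian inputs, the orthogonality of $a$ and $b$ gives $X_1a=\|a\|\xi$ and $X_1b=\|b\|\xi'$, where $\xi$ and $\xi'$ are independent standard gaussian vectors, independent of $(a,b)$. Hence

$$\delta=\|a\|\,\|\xi\|\,\bigl(\|a\|\,\|\xi\|+2\|b\|\zeta\bigr),\qquad\zeta=\xi\cdot\xi'/\|\xi\| .$$

The variable $\zeta$ is standard normal and is independent of $U_1=\|\xi\|^2$, $U_2=\|a\|^2$, and $U_3=\|b\|^2$. This gives equation 3.2.

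For every $\epsilon>0$, there is a $c_\epsilon>0$ such that $c_\epsilon e^{-(1+\epsilon)t^2/2}\le\Phi(-t)\le e^{-t^2/2}$ for all $t\ge0$. Put $S=U_2/(U_2+U_3)$ and integrate over $U_1$. The result is

$$c_\epsilon(1+\epsilon)^{-n_1/2}\Lambda\le\Pr(\delta\le0)\le\Lambda,\qquad\Lambda=\mathrm E\Bigl[\Bigl(\frac{4-3S}{4-4S}\Bigr)^{-n_1/2}\Bigr].$$

The variable $S$ has the beta distribution with parameters $n_2/2$ and $(n-n_2)/2$. Stirling's formula and Laplace's method show that $-n^{-1}\log\Lambda$ converges to expression 3.3. Letting $\epsilon\to0$ completes the proof of theorem 4. ∎

**C.5 Sharpness of the Subgaussian Exponent.** Let $n_2\le n/2$. With probability at least an absolute $c>0$, each of $U_1,U_2,U_3$ lies within a factor of 2 of its mean. If $n_1\le264n_2$, equation 3.2 therefore gives

$$\Pr(\delta<0)\ge c\,\Phi\bigl(-2\sqrt{n_1n_2/n}\bigr)\ge c\exp(-Cmn_2/n).$$

Suppose instead that $n_1>264n_2$. Put $h=n/n_2>264$, and use centered gaussian inputs with $\Sigma=I+(h-1)ee^T$, where $e$ is the first coordinate vector. Write $X_2=(\sqrt h\,\xi,\ Z)$ and $\rho=\|Pe\|^2$. The Sherman–Morrison formula gives

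$$\rho=\frac{y}{1+y},\qquad y=h\,\xi^T(ZZ^T)^{-1}\xi .$$

By the classical distribution of Hotelling's statistic, $y$ is distributed as $hU_2/U_3$. So $1/4\le y\le8$ with probability at least $c$. Condition on such an $X_2$, and put

$$u=\frac{Qe}{1-\rho}-\frac{Pe}{\rho}.$$

Then $e\cdot u=0$ and $e\cdot Qu=1$. Hence

$$u^T\Sigma u=\|u\|^2=2+y+1/y\le11,\qquad(Qu)^T\Sigma\,Qu\ge h .$$

Write $\delta=v^TMv$, where $M=X_1^TX_1-QX_1^TX_1Q$. The trace of $M$ is $\|X_1P\|_F^2$, which has conditional mean at most $n_1(n_2+h)$. By the inequalities of Markov and Chebyshev, each of the following fails with probability at most $1/6$:

$$\|X_1u\|^2\le66n_1,\qquad\|X_1Qu\|^2\ge n_1h/2,\qquad\operatorname{tr}M\le6n_1(n_2+h).$$

Condition on an $X_1$ for which all three hold. Then $u^TMu\le-n_1h/4$, so $M$ has an eigenvalue $-\ell$ with $\ell\ge n_1h/44$. Diagonalizing $M$ gives

$$\delta=-\ell\zeta^2+(\operatorname{tr}M+\ell)+Y,$$

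where $\zeta$ is standard normal and $Y$ is an independent centered gaussian quadratic form.

Such a form satisfies $\mathrm EY^4\le15(\mathrm EY^2)^2$. By the inequalities of Hölder and Cauchy–Schwarz,

$$\mathrm EY^2/15\le(\mathrm E|Y|)^2\le4\,\mathrm EY^2\,\Pr(Y\le0),$$

so $\Pr(Y\le0)\ge1/60$. (This is the standard fourth-moment argument, and the conclusion is immediate if $Y=0$.) Since $\operatorname{tr}M/\ell\le264(1+n_2^2/n)$, we conclude that

$$\Pr(\delta<0)\ge c\Pr\bigl(\zeta^2>265+264\,n_2^2/n\bigr)\ge c\exp(-Cn_2^2/n).$$

Here $m=n_2$, so this proves theorem 3b. ∎

## References

Bartlett, P. L., Long, P. M., Lugosi, G., & Tsigler, A. (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences, 117*, 30063–30070.

Dereziński, M., & Dong, X. (2026). *Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size*. arXiv:2604.09909.

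Deshpande, A., & Vempala, S. (2006). Adaptive sampling and fast low-rank matrix approximation. In *Proceedings of APPROX–RANDOM*.

Evron, I., Moroshko, E., Ward, R., Srebro, N., & Soudry, D. (2022). How catastrophic can catastrophic forgetting be in linear regression? In *Conference on Learning Theory*. arXiv:2205.09588.

Goldfarb, D., & Hand, P. (2025). *Analysis of overparameterization in continual learning under a linear model*. arXiv:2502.10442.

Hastie, T., Montanari, A., Rosset, S., & Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics, 50*, 949–986.

Hinrichs, A., Krieg, D., Novak, E., Prochno, J., & Ullrich, M. (2021). Random sections of ellipsoids and the power of random information. *Transactions of the American Mathematical Society, 374*. arXiv:1901.06639.

Hinton, G., & Plaut, D. (1987). Using fast weights to deblur old memories. In *Proceedings of the Ninth Annual Conference of the Cognitive Science Society*, 177–186.

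Liaw, C., Mehrabian, A., Plan, Y., & Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric aspects of functional analysis*. Springer. arXiv:1603.00897.

Lin, S., Ju, P., Liang, Y., & Shroff, N. (2023). Theory on forgetting and generalization of continual learning. In *International Conference on Machine Learning*. arXiv:2302.05836.

Stone, J. V., Hunkin, N. M., & Hornby, A. (2001). Predicting spontaneous recovery of memory. *Nature, 414*, 167–168.

Stone, J. V., & Jupp, P. E. (2007). Free-lunch learning: Modeling spontaneous recovery of memory. *Neural Computation, 19*, 194–217.

Stone, J. V., & Jupp, P. E. (2008). Falling towards forgetfulness: Synaptic decay prevents spontaneous recovery of memory. *PLoS Computational Biology, 4*(8), e1000143.
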